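# Sharp Error Tolerances for the Asymptotic Regularity of Generalized Krasnoselskii-Mann Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Shehu proved weak convergence of the iteration $x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n$, for a nonexpansive mapping $T$ with a fixed point, under conditions that include summability of the residuals $r_n$. We ask which bounds $\|r_n\|\le\varepsilon_n$ still guarantee $\|x_n-Tx_n\|\to0$. Assuming $\sum\alpha_n\beta_n=\infty$ and a weighted summability of $1-\alpha_n-\beta_n$, we give an explicit necessary and sufficient condition in infinite-dimensional Hilbert spaces. If, moreover, $\liminf\alpha_n\beta_n>0$ and $\{\varepsilon_n\}$ is nonincreasing, we find the exact condition in every dimension. It is $\varepsilon_n\to0$ in dimensions one and two, $\varepsilon_n=O(n^{-1/2})$ in every other finite dimension, and $\varepsilon_n=o(n^{-1/2})$ in infinite dimension. We also treat residuals of a fixed small size $\varepsilon$, for the iteration started at the origin in dimension at least three. There the best guarantee for $\|x_n-Tx_n\|$ has order $\varepsilon^{2/3}$ if $\alpha_n+\beta_n<1$ is allowed, and order $\varepsilon^{1/2}$ if it is not.

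## 1 Introduction

Let $H\ne\{0\}$ be a real Hilbert space, and let $T:H\to H$ be a nonexpansive mapping whose fixed point set $F(T)$ is nonempty. To account for both inexact evaluations of $T$ and finite precision arithmetic, Kanzow and Shehu [8] introduced the recursion

$$x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n,\qquad \alpha_n,\beta_n\ge0,\quad \gamma_n:=1-\alpha_n-\beta_n\ge0. \tag{1}$$

As in [8], the vector $r_n$ is called the *residual*. For $\gamma_n=0$ one obtains the inexact Krasnoselskii-Mann iteration

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n+r_n,\qquad\lambda_n\in[0,1], \tag{2}$$

see Combettes [3]. Theorem 3.1 of [8] states that (1) converges weakly to a fixed point if $\sum\alpha_n\beta_n=\infty$, $\sum\gamma_n<\infty$ and $\sum\|r_n\|<\infty$.

Suppose that we only know *tolerances* $\varepsilon_n\ge\|r_n\|$. The example $T=I$ shows that convergence of the iterates of (2) cannot be guaranteed unless the tolerances are summable. The quantity that one monitors in a computation, however, is the *displacement* $\|x_n-Tx_n\|$, and this example says nothing about it.

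Given $\{\alpha_n\}$ and $\{\beta_n\}$, we therefore call $\{\varepsilon_n\}$ *admissible in $H$* if (1) yields $\|x_n-Tx_n\|\to0$ for every nonexpansive $T:H\to H$ with a fixed point, every $x_1$, and all residuals with $\|r_n\|\le\varepsilon_n$. The iterates may now be unbounded, so we replace the summability of $\{\gamma_n\}$ by

$$\sum_{n=1}^\infty\gamma_n\,(1+\varepsilon_1+\dots+\varepsilon_{n-1})<\infty. \tag{3}$$

This always holds for (2), and for summable tolerances it is the assumption of [8].

Rates for the displacement under summability assumptions are given by Liang, Fadili and Peyré [11] for (2), and in [5, 6] for the schemes of [8]. The closest earlier work is that of Bravo, Cominetti and Pavez-Signé [2]. They prove an upper bound for (2) in normed spaces, assuming that $\{Tx_n\}$ is bounded. For $\lambda_n$ bounded away from $0$ and $1$, it covers errors of order $n^{-a}$ with $a>1/2$. Nonsummable errors in regularized and anchored proximal methods have recently been studied in [10, 13].

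Our aim is to find conditions that are both necessary and sufficient, without any boundedness assumption. We first determine the dimension-free worst-case displacement of (2), up to a universal factor, for arbitrary parameters and tolerances. Under (3) and $\sum\alpha_n\beta_n=\infty$, this characterizes admissibility in infinite dimension. In finite dimensions the answer is different. If (3) holds, $\liminf\alpha_n\beta_n>0$, and $\{\varepsilon_n\}$ is nonincreasing, the outcome is as follows.

| Dimension of $H$ | $\{\varepsilon_n\}$ is admissible if and only if |
|---|---|
| $1$ or $2$ | $\varepsilon_n\to0$ |
| finite, at least $3$ | $\varepsilon_n=O(n^{-1/2})$ |
| infinite | $\varepsilon_n=o(n^{-1/2})$ |

When the middle condition fails, a single mapping of $\mathbb R^3$ even produces unbounded displacements.

Section 2 collects the tools. Section 3 contains the dimension-free results, and Section 4 the finite-dimensional ones. In Section 5 we determine how much the choice $\alpha_n+\beta_n<1$ can gain at a fixed precision, and we transfer the results to the Douglas-Rachford method. Section 6 lists what remains open.

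**Notation:** We write $A:=I-T$ and $T_\lambda:=I-\lambda A$. For the scheme (2), we put

$$s_k:=\lambda_k(1-\lambda_k),\qquad t_{m,n}:=1+\sum_{k=m}^ns_k .$$

The Euclidean plane is identified with $\mathbb C$ when convenient.

## 2 Preliminaries

The first lemma consists of elementary consequences of the cocoercivity of $A$. Inequalities of this kind are common in the analysis of inexact iterations, cf. [1, 11, 13].

**Lemma 2.1.** *Let $x,y,r\in H$, $\lambda\in[0,1]$, $s:=\lambda(1-\lambda)$ and $x^+:=T_\lambda x+r$. Then:*

*(a) $\langle Ax-Ay,x-y\rangle\ge\frac12\|Ax-Ay\|^2$.*

*(b) If $T0=0$, then $\|T_\lambda x\|^2\le\|x\|^2-2s\langle Ax,x\rangle$.*

*(c) If $\|r\|\le sh$ with $h\ge0$, then $\|Ax^+\|^2\le\|Ax\|^2+sh^2$.*

*(d) If $s\ge c>0$, then $\|Ax^+\|^2+\frac c2\|Ax^+-Ax\|^2\le\|Ax\|^2+\frac2c\|r\|^2$.*

*Proof.* Statement (a) is the nonexpansiveness of $T$ written in terms of $A$. For (b), expand the square and use $\|Ax\|^2\le2\langle Ax,x\rangle$. Now put $a:=Ax^+-Ax$. By (a), $\|a\|^2\le2\langle a,r-\lambda Ax\rangle$, which is equivalent to

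$$\lambda\big(\|Ax^+\|^2-\|Ax\|^2\big)+(1-\lambda)\|a\|^2\le2\langle a,r\rangle .$$

In case (c), the right-hand side is at most $(1-\lambda)(\|a\|^2+\lambda^2h^2)$. This proves (c) for $\lambda>0$, while $x^+=x$ for $\lambda=0$. In case (d), bound the right-hand side by $\frac{1-\lambda}2\|a\|^2+\frac2{1-\lambda}\|r\|^2$ and divide by $\lambda$. □

The next lemma allows us to pass between (1) and (2).

**Lemma 2.2.** *Assume (3), let $\{x_n\}$ satisfy (1) with $\|r_n\|\le\varepsilon_n$, and let $z\in F(T)$. For $m\ge1$, let $\{y_n\}_{n\ge m}$ be generated by (2) from $y_m:=x_m$, with $\lambda_n:=\beta_n$ and the same residuals. Then, for all $n\ge m$,*

$$\|Ax_n-Ay_n\|\le2\sum_{k=m}^\infty\gamma_k\Big(\|x_1\|+2\|z\|+\sum_{j=1}^{k-1}\varepsilon_j\Big). \tag{4}$$

*The right-hand side is finite and tends to zero as $m\to\infty$. Moreover, the ratio of $t_{m,n}$ to $1+\sum_{k=m}^n\alpha_k\beta_k$ lies between $1$ and $1+\sum_k\gamma_k$.*

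*Proof.* From $\|x_{k+1}-z\|\le(1-\gamma_k)\|x_k-z\|+\gamma_k\|z\|+\varepsilon_k$ we see by induction that the bracket in (4) bounds $\|x_k\|$. Since $x_{k+1}=T_{\beta_k}x_k-\gamma_kx_k+r_k$, we have

$$\|x_{k+1}-y_{k+1}\|\le\|x_k-y_k\|+\gamma_k\|x_k\|.$$

This gives (4), because $A$ is $2$-Lipschitz. The last assertion follows from $s_k=\alpha_k\beta_k+\beta_k\gamma_k$. □

We also need the following extension theorem from [9].

**Theorem 2.3.** *(Kirszbraun) Every nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

An example constructed in a closed subspace of $H$ is always extended to $H$ by composing it with the orthogonal projection onto that subspace.

## 3 Dimension-Free Tolerances

We begin with the worst case of (2) after finitely many steps. The initial distance to $F(T)$ is treated as an additional tolerance $\varepsilon_0$, and we set $s_0:=0$.

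**Theorem 3.1.** *Let $\lambda_1,\dots,\lambda_n\in[0,1]$ and $\varepsilon_0,\dots,\varepsilon_n\ge0$ be arbitrary, and define*

$$Q:=\sum_{j,k=0}^n\frac{\varepsilon_j\varepsilon_k}{t_{\min\{j,k\},n}}.$$

*(a) If $\operatorname{dist}(x_1,F(T))\le\varepsilon_0$ and $\|r_k\|\le\varepsilon_k$ for $1\le k\le n$, then (2) satisfies $\|x_{n+1}-Tx_{n+1}\|\le\sqrt{5Q}$.*

*(b) If $\dim H\ge2n+2$, then there are a linear nonexpansive $T$, a point $x_1$ with $\|x_1\|\le\varepsilon_0$, and residuals with $\|r_k\|\le\varepsilon_k$ such that $\|x_{n+1}-Tx_{n+1}\|\ge\frac14\sqrt Q$.*

*Proof.* Write $t_k:=t_{k,n}$, so that $t_0=t_1$, $t_{n+1}=1$ and $t_k-t_{k+1}=s_k$. Put $h_{-1}:=0$ and $h_k:=\sum_{j=0}^k\varepsilon_j/t_j$. Grouping the terms of $Q$ by their larger index and then summing by parts, we get

$$Q=\sum_{k=0}^n\varepsilon_k(h_k+h_{k-1})=\sum_{k=0}^nt_k(h_k^2-h_{k-1}^2)=h_n^2+\sum_{k=1}^ns_kh_k^2. \tag{5}$$

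(a) We construct a second inexact orbit that starts at a fixed point and spreads each error over the remaining steps. Let $y_1$ be the projection of $x_1$ onto $F(T)$, and set

$$d_k:=x_{k+1}-T_{\lambda_k}y_k,\qquad y_{k+1}:=T_{\lambda_k}y_k+\frac{s_k}{t_k}d_k .$$

We claim that $\|x_k-y_k\|\le t_kh_{k-1}$. This is true for $k=1$. If it holds for $k$, then $\|d_k\|\le t_kh_{k-1}+\varepsilon_k=t_kh_k$, and therefore

$$\|x_{k+1}-y_{k+1}\|=\frac{t_{k+1}}{t_k}\|d_k\|\le t_{k+1}h_k .$$

This proves the claim. It also shows that the residual of the second orbit at step $k$ has norm at most $s_kh_k$. Since $Ay_1=0$, Lemma 2.1 (c) gives $\|Ay_{n+1}\|^2\le\sum_{k=1}^ns_kh_k^2$. By the Cauchy-Schwarz inequality and (5),

$$\|Ax_{n+1}\|\le\Big(\sum_{k=1}^ns_kh_k^2\Big)^{1/2}+2h_n\le\sqrt{5Q}.$$

(b) We may assume $Q>0$. On $\mathbb C^{n+1}$, regarded as a real Hilbert space, take $T:=\operatorname{diag}(\zeta_0,\dots,\zeta_n)$ with $|\zeta_l|=1$ and $|1-\zeta_l|^2=1/(2t_l)$. We use the identity

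$$|\alpha+\beta\zeta|^2=(\alpha+\beta)^2-\alpha\beta|1-\zeta|^2\qquad(\alpha,\beta\in\mathbb R,\ |\zeta|=1). \tag{6}$$

With $r_0:=x_1$ and $W_k:=AT_{\lambda_n}\cdots T_{\lambda_{k+1}}$, we have $Ax_{n+1}=\sum_{k=0}^nW_kr_k$. By (5), the vector $v$ with coordinates $v_l:=\big(t_l(h_l^2-h_{l-1}^2)/Q\big)^{1/2}$ has norm one. Furthermore,

$$\|W_k^*v\|^2=\sum_{l=0}^n\frac{v_l^2}{2t_l}\prod_{i=k+1}^n\Big(1-\frac{s_i}{2t_l}\Big)\ge\sum_{l=0}^k\frac{v_l^2}{4t_l}=\frac{h_k^2}{4Q},$$

because $\sum_{i=k+1}^ns_i\le t_l$ for $l\le k$. Choose $r_k$ of norm $\varepsilon_k$ with $\langle r_k,W_k^*v\rangle=\varepsilon_k\|W_k^*v\|$. Then the first equality in (5) yields

$$\|Ax_{n+1}\|\ge\langle Ax_{n+1},v\rangle\ge\frac1{2\sqrt Q}\sum_{k=0}^n\varepsilon_kh_k\ge\frac{\sqrt Q}4 .\qquad\square$$

By (5), $\sqrt Q$ is a seminorm of the vector $(\varepsilon_0,\dots,\varepsilon_n)$. Starting the recursion (2) at an index $m\le n$, we therefore obtain

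$$\|Ax_{n+1}\|\le\sqrt5\left(\frac{\operatorname{dist}(x_m,F(T))}{\sqrt{t_{m,n}}}+\sqrt{Q_{m,n}}\right),\qquad Q_{m,n}:=\sum_{j,k=m}^n\frac{\varepsilon_j\varepsilon_k}{t_{\min\{j,k\},n}}. \tag{7}$$

This leads to the main result of the section.

**Theorem 3.2.** *Assume $\sum\alpha_n\beta_n=\infty$ and (3). If*

$$\lim_{n\to\infty}\ \sum_{j,k=1}^n\frac{\varepsilon_j\varepsilon_k}{1+\sum_{i=\min\{j,k\}}^n\alpha_i\beta_i}=0, \tag{8}$$

*then $\{\varepsilon_n\}$ is admissible in every Hilbert space. If (8) fails and $\dim H=\infty$, then $\{\varepsilon_n\}$ is not admissible in $H$, and there is a counterexample with linear $T$.*

*Proof.* Put $\lambda_n:=\beta_n$. By Lemma 2.2, condition (8) means that $Q_{1,n}\to0$. The seminorm property gives

$$\sqrt{Q_{m,n}}\le\sqrt{Q_{1,n}}\le\sqrt{Q_{m,n}}+\sum_{k=1}^{m-1}\frac{\varepsilon_k}{\sqrt{t_{k,n}}}.$$

Since $t_{k,n}\to\infty$ for fixed $k$, the value $Q_\infty:=\limsup_nQ_{m,n}\in[0,\infty]$ does not depend on $m$.

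*Case 1: $Q_\infty=0$.* By (7), each comparison sequence from Lemma 2.2 satisfies $Ay_n\to0$. Letting $m\to\infty$ in (4), we obtain $Ax_n\to0$.

*Case 2: $Q_\infty>b$ for some $b>0$.* Choose indices $m_1\le n_1<m_2\le n_2<\dots$ with $Q_{m_j,n_j}\ge b$. Apply Theorem 3.1 (b), with initial tolerance zero, to each block $[m_j,n_j]$, and place the resulting examples in mutually orthogonal subspaces $H_j$ of $H$. Let $T$ be their direct sum. Use the residuals of the $j$th example during the $j$th block, and zero residuals outside the blocks.

Let $\{x_n\}$ and $\{y_n\}$ be generated from the origin by (1) and (2), respectively. The $H_j$-component of $y_{m_j}$ vanishes, so $\|Ay_{n_j+1}\|\ge\sqrt b/4$. Also $x_{m_1}=y_{m_1}=0$. If $m_1$ was chosen large enough, then (4) with $z=0$ gives $\|Ax_{n_j+1}\|\ge\sqrt b/8$ for all $j$. □

The estimate (7) simplifies when $s_k\ge c>0$ for all $k$. Hardy's inequality [7] states that $\sum_i\big(\frac1i\sum_{j\le i}a_j\big)^2\le4\sum_ia_i^2$ for $a_i\ge0$. It implies

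$$\sum_{i,j\ge1}\frac{a_ia_j}{\max\{i,j\}}\le2\sum_i\frac{a_i}i\sum_{j\le i}a_j\le4\sum_ia_i^2.$$

As $t_{k,n}\ge c(n-k+1)$, the iterates of (2) then satisfy

$$\|Ax_{m+L}\|\le\sqrt{\frac5c}\left(\frac{\operatorname{dist}(x_m,F(T))}{\sqrt L}+2\Big(\sum_{k=m}^{m+L-1}\varepsilon_k^2\Big)^{1/2}\right)\qquad(m,L\ge1). \tag{9}$$

The following **reduction** will be used three times. Suppose that (3) holds and $\liminf\alpha_n\beta_n>0$. To prove admissibility, it suffices by Lemma 2.2 to treat the sequences (2) started at large indices. After renumbering and translating, we may thus assume that

$$\{x_n\}\text{ satisfies (2)},\qquad s_n\ge c>0\ \text{ for all }n,\qquad T0=0. \tag{10}$$

In this situation $\lambda_n\ge c$ and $\|x_n\|\le\|x_1\|+\sum_{k=1}^{n-1}\varepsilon_k$. The conditions that we impose on $\{\varepsilon_n\}$ are preserved by the renumbering.

**Corollary 3.3.** *Assume $\liminf\alpha_n\beta_n>0$ and (3). If $\sum\varepsilon_n^2<\infty$ or $\varepsilon_n=o(n^{-1/2})$, then $\{\varepsilon_n\}$ is admissible in every Hilbert space.*

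*Proof.* Assume (10). In the first case, let $L\to\infty$ and then $m\to\infty$ in (9). In the second case, $\|x_m\|=o(\sqrt m)$, and we apply (9) with $m=\lceil n/2\rceil$ and $L=n-m$. □

**Remark 3.4.** (a) The contribution of the errors to the bound in [2, Theorem 1.1] contains, up to constants, the sum $\sum_k\varepsilon_k/\sqrt{t_{k,n}}$. This sum dominates $\sqrt{Q_{1,n}}$ by the triangle inequality, and the ratio of the two can be arbitrarily large. For $\lambda_k=1/2$ and $\varepsilon_k=(n-k+1)^{-1/2}$, the sum has order $\log n$, whereas $\sqrt{Q_{1,n}}=O(\sqrt{\log n})$. In Hilbert spaces, Theorem 3.1 thus sharpens the order of that bound, removes its boundedness assumption, and supplies a matching lower bound.

(b) Direct sums of plane rotations are a familiar source of slow convergence for exact iterations, see Davis and Yin [4]. In Theorem 3.1 (b), the angles and weights are fitted to the given parameters and tolerances. ◇

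## 4 Tolerances in Finite Dimensions

The counterexample in Theorem 3.2 uses new directions for every block of indices. We now show that three dimensions suffice when the tolerances are somewhat larger. The idea is to place rotations by different angles at different heights along one half-line. Interpolating a worst-case orbit by means of Kirszbraun's theorem is a standard device, see, e.g., [12].

**Theorem 4.1.** *Let $\dim H\ge3$. Assume (3) and*

$$\sup_{m\le n}\ \frac{\sum_{k=m}^n\varepsilon_k}{\big(1+\sum_{k=m}^n\alpha_k\beta_k\big)^{1/2}}=\infty. \tag{11}$$

*Then there are a nonexpansive $T:H\to H$ with $T0=0$ and residuals with $\|r_n\|\le\varepsilon_n$ such that (1), started at $x_1=0$, satisfies $\sup_n\|x_n-Tx_n\|=\infty$.*

*Proof.* We work in $\mathbb C\times\mathbb R$. By Lemma 2.2, it suffices to treat (2) with $\lambda_n:=\beta_n$, and the denominator in (11) may be replaced by $\sqrt{t_{m,n}}$. Note that $\sum\varepsilon_n=\infty$. The supremum in (11) remains infinite under any restriction $m\ge m_0$, since removing the indices below $m_0$ changes the numerator by a bounded amount and does not increase the denominator.

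**Step 1: Compatible pairs.** Put

$$\Delta(x,w):=\langle w,x\rangle-\tfrac12\|w\|^2=\tfrac12\big(\|x\|^2-\|x-w\|^2\big).$$

Call two pairs $(x,w)$ and $(x',w')$ *compatible* if $\Delta(x-x',w-w')\ge0$. We will construct mutually compatible pairs $(x_k,w_k)$ with

$$x_1=w_1=0,\qquad x_{k+1}=x_k-\lambda_kw_k+r_k,\qquad\|r_k\|\le\varepsilon_k,\qquad\sup_k\|w_k\|=\infty.$$

Then $x_k\mapsto x_k-w_k$ is well-defined and nonexpansive, and Theorem 2.3 provides $T$.

Let $Z:=\{(0,z):z\ge0\}$. A pair $(x,w)$ is *idle* if $x\in Z$ and $w=0$. It is *active* if $\Delta(x,w)\ge0$ and the last coordinate of $w$ is negative. All our pairs will be of one of these two kinds. Two idle pairs are compatible. So are an active pair $(x,w)$ and an idle pair $(p,0)$, because $\Delta(x-p,w)=\Delta(x,w)-\langle w,p\rangle\ge0$.

The construction proceeds in finite stages. At the beginning of a stage, the pairs with $k<m_0$ are given and $x_{m_0}\in Z$. For the first stage, $m_0=1$.

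**Step 2: Compatibility with earlier stages.** Let $(x_i,w_i)$ be an earlier active pair, and let $-\eta_i<0$ be the last coordinate of $w_i$. If $x=(\xi,z)$, $\Delta(x,w)\ge0$ and $\|w\|\le3|\xi|$, then

$$\begin{aligned}\Delta(x-x_i,w-w_i)&=\Delta(x,w)+\Delta(x_i,w_i)-\langle w_i,x\rangle-\langle w,x_i-w_i\rangle\\&\ge\eta_iz-\big(\|w_i\|+3\|x_i-w_i\|\big)|\xi|.\end{aligned}$$

There are only finitely many earlier pairs. Hence there is $\Gamma\ge1$ such that an active pair $((\xi,z),w)$ is compatible with all of them whenever

$$\|w\|\le3|\xi|\quad\text{and}\quad z\ge\Gamma|\xi|. \tag{12}$$

**Step 3: The horizontal motion.** Let $R>0$ be given. Choose $m_0\le m\le n$ such that $E:=\sum_{k=m}^n\varepsilon_k$ and $t:=t_{m,n}$ satisfy $E\ge4\Gamma R\sqrt t$. For $m_0\le k<m$, take $w_k=r_k=0$.

Choose $\zeta\in\mathbb C$ with $|\zeta|<1$ such that the numbers $\omega_k:=1-\lambda_k+\lambda_k\zeta$ satisfy

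$$|1-\zeta|^2\prod_{k=m}^n|\omega_k|^2>\frac1{4t}.$$

This is possible by continuity, since (6) shows that the inequality holds when $|\zeta|=1$ and $|1-\zeta|^2=1/(2t)$.

Define $\xi_m:=0$ and $\xi_{k+1}:=\omega_k\xi_k+e_k$, where $e_k\in\mathbb C$ is chosen with $|e_k|\le\varepsilon_k/2$ so that

$$|\xi_{k+1}|=\begin{cases}|\omega_k\xi_k|+\varepsilon_k/(2\Gamma),&m\le k\le n,\\ \max\{|\omega_k\xi_k|-\varepsilon_k/2,\,0\},&k>n.\end{cases}$$

As $|\omega_k|\le1$, we get

$$|1-\zeta|\,|\xi_{n+1}|\ge|1-\zeta|\,\frac E{2\Gamma}\prod_{k=m}^n|\omega_k|\ge\frac E{4\Gamma\sqrt t}\ge R. \tag{13}$$

Since $\sum\varepsilon_k=\infty$, there is a first index $m'>n+1$ with $\xi_{m'}=0$.

**Step 4: The vertical motion.** For a number $\eta>0$ and $m\le k<m'$, put

$$r_k:=\Big(e_k,\frac{\varepsilon_k}2\Big),\qquad w_k:=\begin{cases}\big((1-\zeta)\xi_k,\,-\eta\big),&\xi_k\ne0,\\0,&\xi_k=0.\end{cases}$$

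Then $\|r_k\|\le\varepsilon_k$, and the recursion gives $x_k=(\xi_k,z_k)$ with

$$z_k\ge\frac12\sum_{j=m}^{k-1}\varepsilon_j\ge\Gamma|\xi_k|.$$

The pairs with $\xi_k=0$ are idle. For the others,

$$\Delta(x_k,w_k)=\tfrac12(1-|\zeta|^2)|\xi_k|^2-\eta z_k-\tfrac12\eta^2.$$

The finitely many $\xi_k$ do not depend on $\eta$, and the $z_k$ remain bounded as $\eta\to0$. For small $\eta$, all these pairs are therefore active and satisfy (12). They are also compatible with each other, because

$$\Delta(x_j-x_k,w_j-w_k)=\tfrac12(1-|\zeta|^2)|\xi_j-\xi_k|^2\ge0.$$

Finally, $\|w_{n+1}\|\ge R$ by (13), and $x_{m'}\in Z$, so the next stage can begin at $m'$. Taking $R=1,2,\dots$ in successive stages finishes the construction. □

We turn to the positive results. Both rest on the closed convex cone

$$N:=\{v\in H:\langle Ax,v\rangle\le0\ \text{ for all }x\in H\}.$$

**Lemma 4.2.** *Let $\dim H<\infty$ and $T0=0$, and let $G$ be a closed, not necessarily convex, cone with $G\cap N=\{0\}$. Then there are $\mu,M>0$ such that $\langle Ax,x\rangle\ge\mu\|x\|$ for all $x\in G$ with $\|x\|\ge M$.*

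*Proof.* Otherwise there are $z_j\in G$ with $\|z_j\|\to\infty$, $\langle Az_j,z_j\rangle/\|z_j\|\to0$ and $z_j/\|z_j\|\to v\in G$. From $\|Az_j\|^2\le2\langle Az_j,z_j\rangle$ we get $Az_j/\|z_j\|\to0$. For any fixed $x$, divide $\langle Az_j-Ax,z_j-x\rangle\ge0$ by $\|z_j\|$ and pass to the limit. This gives $\langle Ax,v\rangle\le0$. Hence the unit vector $v$ belongs to $G\cap N$, which is impossible. □

**Theorem 4.3.** *Let $\dim H<\infty$, and assume $\liminf\alpha_n\beta_n>0$ and (3). If $\varepsilon_n=O(n^{-1/2})$, then $\{\varepsilon_n\}$ is admissible in $H$.*

*Proof.* Assume (10), and write $w_k:=Ax_k$. Sums without limits run over $n\le k<2n$.

**Step 1: A priori bounds.** We have $\|x_n\|=O(\sqrt n)$. Hence (9), with $m=\lceil n/2\rceil$ and $L=n-m$, shows that $\{w_n\}$ is bounded. Lemma 2.1 (b) gives

$$\|x_{k+1}\|^2\le\|x_k\|^2-2c\langle w_k,x_k\rangle+2\varepsilon_k\|x_k\|+\varepsilon_k^2 .$$

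Summing this inequality and the one in Lemma 2.1 (d), we obtain

$$\sum\langle w_k,x_k\rangle=O(n),\qquad\sum\|w_{k+1}-w_k\|^2=O(1). \tag{14}$$

**Step 2: The component along $N$.** Let $P$ be the orthogonal projection onto the linear span of $N$. For $v\in N$, all numbers $\langle w_k,v\rangle$ are nonpositive, so

$$\sum\lambda_k|\langle w_k,v\rangle|=\Big|\Big\langle x_n-x_{2n}+\sum r_k,\ v\Big\rangle\Big|=O(\sqrt n).$$

The span of $N$ has a finite basis contained in $N$. Thus $\sum\|Pw_k\|=O(\sqrt n)$, and by boundedness $\sum\|Pw_k\|^2=O(\sqrt n)$.

**Step 3: The orthogonal component.** Put $P':=I-P$. For $\eta>0$, apply Lemma 4.2 to $G:=\{x:\|P'x\|\ge\eta\|x\|\}$. It yields

$$\|P'x\|\le\eta\|x\|+M+\mu^{-1}\langle Ax,x\rangle\qquad\text{for all }x\in H.$$

Since $\eta$ is arbitrary, (14) implies $\sum\|P'x_k\|=o(n^{3/2})$, and therefore $\sum\|P'x_k\|^2=o(n^2)$. Summation by parts, the Cauchy-Schwarz inequality and (14) now give

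$$\begin{aligned}\sum\lambda_k\|P'w_k\|^2&=\sum\langle w_k,P'(x_k-x_{k+1}+r_k)\rangle\\&=\sum_{k=n+1}^{2n-1}\langle w_k-w_{k-1},P'x_k\rangle+O(\sqrt n)=o(n).\end{aligned}$$

**Step 4: From means to the whole sequence.** Steps 2 and 3, applied on dyadic blocks, show that $\sum_{k=1}^n\|w_k\|^2=o(n)$. Fix $\theta\in(0,1)$. For $\theta n\le k\le n$, Lemma 2.1 (d) gives

$$\|w_n\|^2\le\|w_k\|^2+\frac2c\sum_{\theta n\le j<n}\varepsilon_j^2.$$

Averaging over these $k$, we find

$$\limsup_{n\to\infty}\|w_n\|^2\le\frac2c\,\sup_j\,(j\varepsilon_j^2)\,\log\frac1\theta .$$

The assertion follows as $\theta\to1$. □

In the plane, no rate of decay is needed.

**Theorem 4.4.** *Let $\dim H\le2$, and assume $\liminf\alpha_n\beta_n>0$ and (3). Then $\{\varepsilon_n\}$ is admissible in $H$ if and only if $\varepsilon_n\to0$.*

*Proof.* For necessity, take $T=0$, $x_1=0$ and $r_n=\varepsilon_ne$ with a unit vector $e$. Then $\|x_{n+1}-Tx_{n+1}\|\ge\varepsilon_n$.

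For sufficiency it is enough to consider $H=\mathbb R^2$. Assume (10) and $\varepsilon_n\to0$, and write $w_k:=Ax_k$. For $G,\mu,M$ as in Lemma 4.2, Lemma 2.1 (b) implies

$$\|T_{\lambda_n}x\|\le\|x\|-c\mu\qquad\text{for }x\in G,\ \|x\|\ge M. \tag{15}$$

If $N=\{0\}$, we can take $G=H$. Then $\{x_n\}$ is bounded, and (9) gives $\limsup\|w_n\|=O(L^{-1/2})$ for every $L$, so $w_n\to0$. From now on, let $N\ne\{0\}$.

**Step 1: Choice of coordinates.** We claim that there are orthonormal coordinates $x=(p,q)$, $Ax=(u(x),v(x))$, and a constant $M'$ with two properties:

- $v\ge0$ everywhere;
- every point $y$ of a segment $[x_k,x_{k+1}]$ with $u(y)=0$ satisfies $\operatorname{dist}(y,F(T))\le M'$.

If $N$ contains a line, take this line as the $q$-axis. Then $v\equiv0$, and the claim is clear.

Otherwise $N$ is a ray or a sector of angle less than $\pi$. Choose the coordinates so that $(0,-1)$ lies on its bisecting ray. Then $v\ge0$. Moreover, for some $\eta\in(0,1)$, the convex $2$-Lipschitz function $\psi(x):=q+\eta\|x\|$ is negative on $N\setminus\{0\}$.

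Apply (15) to $G:=\{\psi\ge0\}$. We always have $\psi(T_{\lambda_n}x)\le\psi(x)$, and $\psi(T_{\lambda_n}x)\le\psi(x)-\eta c\mu$ if $\psi(x)\ge2M$. As $\varepsilon_n\to0$, it follows that $\psi(x_n)\le S$ for some $S>0$ and all $n$. By convexity, $\psi\le S$ on all segments $[x_k,x_{k+1}]$.

Now let $y=(p,q)$ lie on such a segment, with $u(y)=0$. If $q\le0$, then $\frac12\|Ay\|^2\le\langle Ay,y\rangle=v(y)q\le0$, so $y\in F(T)$. If $q>0$, then $\|y\|\le S/\eta$. This proves the claim.

Write $w_k=(u_k,v_k)$, and call $k$ a *crossing* if $u_ku_{k+1}\le0$. At a crossing, the intermediate value theorem gives $\operatorname{dist}(x_k,F(T))\le M'+\|w_k\|+\varepsilon_k$. Hence, by (9), for each fixed $L$,

$$\|w_{k+L}\|\le\sqrt{\frac5{cL}}\,\big(M'+\|w_k\|\big)+o(1)\qquad\text{as }k\to\infty\text{ through crossings}. \tag{16}$$

**Step 2: The displacement can grow only by a bounded factor.** Fix $K\ge12$ with $\frac c2(K-5)^2>2K+2$. We show that for every $a_0>0$ there is $m_0$ such that, for all $a\ge a_0$ and $m\ge m_0$,

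$$\|w_m\|\le a\quad\Longrightarrow\quad\|w_n\|\le(K+2)a\ \text{ for all }n\ge m. \tag{17}$$

Choose $L$ with $\sqrt{5/(cL)}\,(M'/a_0+K+1)\le\frac12$. Suppose that (17) fails, and divide all vectors, and $M'$, by $a$. For the rest of this step, $o(1)$ denotes terms that tend to zero as $m_0\to\infty$, uniformly in $a\ge a_0$ and in all indices beyond $m_0$. We take $m_0$ large.

Let $n$ be the first index after $m$ with $\|w_n\|>K+2$. Increase $m$ so that it is the last index before $n$ with $\|w_m\|\le1$. Let $l'$ be the first index after $m$ with $\|w_{l'}\|\ge K+1$, and let $l$ be the last index before $l'$ with $\|w_l\|\le K$.

Lemma 2.1 (d) gives $\|w_{k+1}\|\le\|w_k\|+o(1)$. Consequently,

$$n>l'+L,\qquad\|w_k\|\ge\tfrac12\ \ (m\le k\le l'),\qquad\|w_k\|\ge K-1\ \ (l\le k\le l').$$

There is no crossing $k$ with $m\le k<l'$, since (16) would give $\|w_{k+L}\|\le1$ with $m<k+L<n$. After reflecting the $p$-axis if necessary, we thus have $u_k,v_k\ge0$ for $m\le k\le l'$.

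For $m\le i<j\le l'$, let $(\bar u,\bar v)$ be the mean of $w_i,\dots,w_{j-1}$ with weights $\lambda_i,\dots,\lambda_{j-1}$. Then

$$x_j-x_i=-\Big(\sum_{k=i}^{j-1}\lambda_k\Big)\big((\bar u,\bar v)+o(1)\big).$$

The monotonicity of $A$ and the bounds $\|w_i\|,\|w_j\|\le K+2$ yield

$$(u_j-u_i)\,\bar u+(v_j-v_i)\,\bar v\le o(1). \tag{18}$$

First take $i=m$. Since $u_m,v_m\le1$, $\bar u,\bar v\ge0$ and $\bar u+\bar v\ge\frac12$, we conclude that $\min\{u_j,v_j\}\le2$ for $m\le j\le l'$. For $l\le k\le l'$, one coordinate of $w_k$ is therefore at most $2$, and the other is at least $K-3$.

The coordinates cannot exchange these roles. Indeed, for $l\le k<l'$ we have $\|w_k\|<K+1$ and $\|w_{k+1}\|>K$. Lemma 2.1 (d) then gives $\frac c2\|w_{k+1}-w_k\|^2\le2K+2$, so $\|w_{k+1}-w_k\|<K-5$.

By the symmetry of (18), we may assume that $v_k\le2$ and $u_k\ge K-3$ for all $l\le k\le l'$. Then $u_{l'}-u_l\ge\sqrt{(K+1)^2-4}-K\ge\frac12$. For $i=l$ and $j=l'$, the left-hand side of (18) is thus at least $\frac12(K-3)-4\ge\frac12$. This contradiction proves (17).

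**Step 3: Conclusion.** By (17) with $a_0=1$ and $a=\max\{1,\|w_{m_0}\|\}$, the sequence $\{w_n\}$ is bounded. If there are infinitely many crossings, then (16) with $L\to\infty$ gives $\liminf\|w_n\|=0$.

Otherwise $u_k$ eventually has a fixed sign $\sigma\in\{-1,1\}$, and then $\|w_k\|\le\langle w_k,(\sigma,1)\rangle$. Since

$$\sum_{k=1}^n\lambda_kw_k=x_1-x_{n+1}+\sum_{k=1}^nr_k=o(n),$$

we again obtain $\liminf\|w_n\|=0$.

In both cases, (17) with $a=a_0$ gives $\limsup\|w_n\|\le(K+2)a_0$ for every $a_0>0$. □

We can now prove the classification announced in the introduction.

**Corollary 4.5.** *Assume $\liminf\alpha_n\beta_n>0$ and (3), and let $\{\varepsilon_n\}$ be nonincreasing. Then $\{\varepsilon_n\}$ is admissible in $H$ if and only if*

*(a) $\varepsilon_n\to0$, when $\dim H\le2$;*

*(b) $\varepsilon_n=O(n^{-1/2})$, when $3\le\dim H<\infty$;*

*(c) $\varepsilon_n=o(n^{-1/2})$, when $\dim H=\infty$.*

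*Proof.* Part (a) is Theorem 4.4. Sufficiency in (b) and (c) follows from Theorem 4.3 and Corollary 3.3. For necessity, monotonicity and $\alpha_k\beta_k\le1/4$ give

$$\frac{\big(\sum_{k=1}^n\varepsilon_k\big)^2}{1+\sum_{k=1}^n\alpha_k\beta_k}\ge\frac{n^2\varepsilon_n^2}{1+n/4}\ge\frac45\,n\varepsilon_n^2 .$$

If $n\varepsilon_n^2$ is unbounded, then (11) holds and Theorem 4.1 applies. The left-hand side is also a lower bound for the double sum in (8), so Theorem 3.2 gives necessity in (c). □

**Remark 4.6.** Monotonicity is used only for the necessity in (b) and (c), and there it cannot be omitted. A square-summable sequence need not be $O(n^{-1/2})$, yet it is admissible by Corollary 3.3. ◇

## 5 Applications

### 5.1 Application to Computations with Fixed Precision

At a fixed precision, the natural tolerance is a constant $\varepsilon>0$. In dimension at least three, Theorem 4.1 shows that the displacements of (2) can then be unbounded, however small $\varepsilon$ is and whichever sequence $\{\lambda_n\}$ is prescribed.

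We now drop (3) and ask what accuracy the full family (1) can guarantee. The origin plays a special role in (1), so we use it as the starting point. This setting includes the anchored scheme of [8, Section 4] with anchor and starting point both at the origin.

**Theorem 5.1.** *Let $0<\varepsilon\le D/8$ and $\rho:=D^{1/3}\varepsilon^{2/3}$. Consider (1) with $x_1=0$ and $\|r_n\|\le\varepsilon$, for nonexpansive mappings $T$ with $\operatorname{dist}(0,F(T))\le D$.*

*(a) The constant parameters $\alpha_n=\beta_n=\frac12\big(1-\frac\rho{2D}\big)$ always give $\limsup\|x_n-Tx_n\|\le5\rho$.*

*(b) If $\dim H\ge3$, there is one such $T$ for which every choice of parameters admits residuals with $\|x_n-Tx_n\|\ge\frac34\rho$ for all $n$.*

*(c) If the parameters are restricted by $\alpha_n+\beta_n=1$ for all $n$, or by $\alpha_n=0$ for all $n$, then (b) holds with the larger bound $\sqrt{D\varepsilon}$, for a suitable $T$ in each case.*

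*In (b) and (c), the residual $r_n$ can be chosen as a function of $x_n,\alpha_n,\beta_n$. The lower bounds therefore also hold for adaptively chosen parameters.*

*Proof.* Note that $\rho\le D/4$, $\varepsilon\le\rho/2$ and $\varepsilon^2D=\rho^3$.

(a) Put $\gamma:=\rho/(2D)\le1/8$, $\beta:=(1-\gamma)/2$ and $S:=\beta(I+T)$. Then $S$ is a $(1-\gamma)$-contraction, and $I-S=\gamma I+\beta A$. Its fixed point $\bar z$ satisfies $\gamma\bar z=-\beta A\bar z$. By monotonicity, $\langle\bar z,\bar z-z\rangle\le0$ for all $z\in F(T)$, so $\|\bar z\|\le D$. Hence $\limsup\|x_n\|\le D+\varepsilon/\gamma$.

For $g_n:=x_n-Sx_n$, we have $x_{n+1}-x_n=r_n-g_n$ and

$$g_{n+1}=\beta g_n+(1-\beta)r_n-\beta(Tx_{n+1}-Tx_n).$$

The convexity of the squared norm gives

$$\|g_{n+1}\|^2\le\frac{\|\beta g_n+(1-\beta)r_n\|^2}{1-\beta}+\beta\|g_n-r_n\|^2=\frac{1-\gamma}{1+\gamma}\|g_n\|^2+\|r_n\|^2 .$$

Thus $\limsup\|g_n\|^2\le(1+\gamma)\varepsilon^2/(2\gamma)=(1+\gamma)\rho^2$. As $\beta Ax_n=g_n-\gamma x_n$, it follows that

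$$\limsup_{n\to\infty}\|Ax_n\|\le\frac{\sqrt{1+\gamma}\,\rho+\gamma D+\varepsilon}\beta\le\frac{16}7\Big(\sqrt{9/8}+1\Big)\rho\le5\rho .$$

(b) On $\mathbb C\times\mathbb R$, let

$$T(\xi,z):=\big(\zeta\xi,\ \min\{z+\rho,D\}\big),\qquad|\zeta|=1,\quad|1-\zeta|^2=4\rho/D. \tag{19}$$

This mapping is nonexpansive and fixes $(0,D)$. Write $x_n=(\xi_n,z_n)$ and $\sigma_n:=\alpha_n+\beta_n$. Choose $r_n\in\mathbb C\times\{0\}$ of norm $\varepsilon$ so that $|\xi_{n+1}|=|\alpha_n+\beta_n\zeta|\,|\xi_n|+\varepsilon$. Then $0\le z_n\le D$. By (6) and $\alpha_n\beta_n\le\sigma_n^2/4$,

$$|\xi_{n+1}|\ge\sigma_n(1-\rho/D)|\xi_n|+\varepsilon,\qquad z_{n+1}\le\sigma_nz_n+\rho .$$

Let $\kappa:=\varepsilon/(2\rho)$. The inequality $|\xi_n|\ge\kappa z_n$ holds for $n=1$. It propagates, because it implies

$$|\xi_{n+1}|\ge\kappa\sigma_nz_n-\kappa\rho+2\kappa\rho\ge\kappa z_{n+1}.$$

If $z_n\le D-\rho$, the last coordinate shows that $\|Ax_n\|\ge\rho$. Otherwise $z_n\ge3D/4$, and

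$$\|Ax_n\|\ge|1-\zeta|\,\kappa z_n\ge\tfrac34\,\varepsilon\sqrt{D/\rho}=\tfrac34\rho .$$

(c) Suppose first that $\alpha_n+\beta_n=1$. On $\mathbb C$, take $Tx:=D+\zeta(x-D)$ with $|\zeta|=1$ and $|1-\zeta|^2=4\varepsilon/D$. By (6), residuals of norm $\varepsilon$ pointing away from the center $D$ give

$$|x_{n+1}-D|\ge(1-\varepsilon/D)|x_n-D|+\varepsilon.$$

Hence $|x_n-D|\ge D$ and $|Ax_n|\ge2\sqrt{D\varepsilon}$ for all $n$.

Suppose next that $\alpha_n=0$. Use the mapping in (19) with $\zeta=-1$ and with $\rho':=\sqrt{D\varepsilon}\le D/2$ in place of $\rho$, and choose the residuals as in (b). Then $|\xi_{n+1}|=\beta_n|\xi_n|+\varepsilon$ and $z_{n+1}\le\beta_nz_n+\rho'$, so $|\xi_n|\ge\varepsilon z_n/\rho'$. If $z_n\le D-\rho'$, then $\|Ax_n\|\ge\rho'$. Otherwise $\|Ax_n\|\ge2|\xi_n|\ge\varepsilon D/\rho'=\rho'$. □

**Remark 5.2.** (a) The order $\sqrt{D\varepsilon}$ is attained by (2) with $\lambda_n=1/2$ after $\lceil D/\varepsilon\rceil$ steps, by (9). So the generalization proposed in [8] improves the best possible order from $D^{1/2}\varepsilon^{1/2}$ to exactly $D^{1/3}\varepsilon^{2/3}$. Neither the Krasnoselskii-Mann subfamily nor the Halpern subfamily $\alpha_n=0$ achieves this.

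(b) Le, Mordukhovich and Théra [10] use Tikhonov regularization to handle bounded errors, under a continuity assumption on the inverse operator. Yang, Lan, Hou, Liang and Toh [13] show that the accelerated rate of an anchored proximal method survives under a weighted $\ell^2$-condition on the errors for interior relaxation parameters, while a weighted $\ell^1$-condition is needed at the endpoint. The same mechanism is behind Theorem 5.1 (a). The main contribution of Theorem 5.1 is the lower bound (b), which holds for all parameter rules and all iterates. ◇

### 5.2 Application to the Douglas-Rachford Splitting Method

Let $B_1,B_2$ be maximal monotone operators on $H$ whose sum has a zero. Denote their resolvents by $J_1,J_2$, and put $R_i:=2J_i-I$. The inexact Douglas-Rachford method of [8, Section 5.1] can be written as

$$y_{n+1}=\alpha_ny_n+\beta_n\big(R_1(R_2y_n+2b_n)+2a_n\big), \tag{20}$$

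where $a_n$ and $b_n$ are the errors in the two resolvents. The usual stopping test measures the gap $\|J_2y_n-J_1R_2y_n\|$.

**Corollary 5.3.** *Let $\beta_n>0$ for all $n$. The gap tends to zero for all such $B_1,B_2$, all $y_1$, and all errors with $2\beta_n(\|a_n\|+\|b_n\|)\le\varepsilon_n$ if and only if $\{\varepsilon_n\}$ is admissible in $H$. In particular, under their respective hypotheses, Theorem 3.2 and Corollary 4.5 give the exact error conditions for (20).*

*Proof.* The mapping $T:=R_1R_2$ is nonexpansive and has a fixed point [1], and $y-Ty=2(J_2y-J_1R_2y)$. As observed in [8], the recursion (20) has the form (1) with $\|r_n\|\le2\beta_n(\|a_n\|+\|b_n\|)$. This proves sufficiency.

Conversely, let $T:H\to H$ be nonexpansive with a fixed point. Then $(I+T)/2$ is firmly nonexpansive, so it is the resolvent of a maximal monotone operator $B_1$ whose zeros are the fixed points of $T$, see [1]. With $B_2:=0$, $b_n:=0$ and $a_n:=r_n/(2\beta_n)$, every sequence (1) is of the form (20). □

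## 6 Final Remarks

Summable residuals are far from necessary for the asymptotic regularity of (1). Under the hypotheses of Corollary 4.5, the exact condition changes twice: between dimensions two and three, and between finite and infinite dimension. All lower bounds in this paper concern worst-case residuals within the given tolerances, not a particular rounding rule.

Three questions are not settled here:

- a characterization for nonmonotone tolerances when $3\le\dim H<\infty$;
- the finite-dimensional classification when $\liminf\alpha_n\beta_n=0$;
- the best constants in Theorems 3.1 and 5.1.
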